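\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\disc}{\operatorname{disc}}

\title{Universal driver sequences for the Metropolis algorithm\\ with ball walk proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick and Rudolf showed that a variance bounding Markov chain has a deterministic driver sequence whose sample has star-discrepancy of order almost $n^{-1/2}$. They asked whether one sequence can serve a whole class of chains. We study this question for their example, the ball walk Metropolis algorithm on the unit ball of $\R^d$ with log-concave, log-Lipschitz targets, in fixed dimension $d\ge2$. After $N$ steps every driver sequence has worst-case discrepancy at least of order $N^{-2/d}$. If half of the steps are discarded as burn-in, one sequence attains $N^{-\min\{2/d,1/2\}}$, up to logarithms, for all targets and all initial states. Thus, with burn-in and up to logarithms, the Monte Carlo rate can be attained universally if and only if $d\le4$, and the exponent $2/d$ is optimal for $d\ge4$. For log-densities of smoothness $r$ the same two bounds hold with $r/(d+r-1)$ in place of $2/d$. For $r\ge2$ this is smaller than the exponent $r/d$ of unrestricted quadrature. The upper bounds are existence results and use numbers of very high precision: the driver sequence makes the chain learn its target and compute with the digits of its own state.
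\end{abstract}

\section{Introduction}

Markov chain quasi-Monte Carlo replaces the random numbers in a simulation by a deterministic driver sequence. The star-discrepancy of the resulting sample bounds the integration error through a Koksma--Hlawka inequality. Since little is usually known about the target distribution, one would like to choose the driver sequence once and use it for many targets.

Completely uniformly distributed sequences are such a choice. They give consistent estimates on finite state spaces \cite{OwTr} and, under assumptions such as contraction, on continuous ones \cite{CDO}. These results do not give a rate. Dick, Rudolf and Zhu \cite{DRZ} for uniformly ergodic chains, and Dick and Rudolf \cite{DR} for variance bounding chains, proved that there are driver sequences with discrepancy $O(n^{-1/2}(\log n)^{1/2})$. Their sequences depend on the transition kernel and on the initial distribution. More recently, Du, Dick, Pan and Zhu \cite{DDPZ} obtained mean square error rates for Metropolis--Hastings algorithms in another setting. They run many chains for a fixed time and match randomized inputs to the sorted states.

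In \cite[Section~7]{DR} it is asked whether there is a \emph{universal} driver sequence, one with Monte Carlo type behavior for a class of kernels and initial distributions. The example of that paper is the Metropolis algorithm with ball walk proposal for a class of log-concave densities studied in \cite{MaNo}. We answer the question for this example in all dimensions $d\ge2$, allowing a burn-in period as in \cite[Section~4.3]{DR}. We know of no published rate for a single deterministic driver sequence on this class.

\subsection{Main results}

Let $\B$ be the closed Euclidean unit ball. For $\rho=e^{-V}$ let $\pi_\rho$ be the distribution on $\B$ with density proportional to $\rho$. Fix $d\ge2$, $\alpha>0$, $r\in\mathbb N$ and a step size $0<\gamma\le1$. All constants may depend on these four numbers. We consider two classes $\mathcal F$, each with an exponent $\kappa$:
\begin{align*}
\mathcal R_{\alpha,d}&=\{e^{-V}: V\text{ is convex and $\alpha$-Lipschitz}\}, &\kappa&=\frac2d,\\
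\mathcal C^r_{\alpha,d}&=\{e^{-V}: V\in C^r(\B),\ \|D^jV\|\le\alpha\text{ for }1\le j\le r\}, &\kappa&=\frac r{d+r-1}.
\end{align*}
The first is the class of \cite[Section~5.3]{DR}. Put $\kappa_0=\min\{\kappa,1/2\}$.

A driver sequence, a density $\rho$ and an initial state $x_1$ determine the states $x_2,x_3,\dots$ of the Metropolis algorithm. After a burn-in of $n_0\ge0$ steps we keep $S_{[n_0,n]}=\{x_{n_0+1},\dots,x_{n_0+n}\}$. With $\mathscr B=\{(-\infty,x)\cap\B:x\in\R^d\}$ let
\[
D^*_{\mathscr B,\pi_\rho}(S_{[n_0,n]})=\sup_{A\in\mathscr B}\Big|\frac1n\sum_{i=n_0+1}^{n_0+n}1_{x_i\in A}-\pi_\rho(A)\Big|.
\]
The performance of the best universal driver sequence is
\[
\disc(n_0,n,\mathcal F)=\inf_{\text{driver sequences}}\ \sup_{\rho\in\mathcal F}\ \sup_{x_1\in\B}D^*_{\mathscr B,\pi_\rho}(S_{[n_0,n]}).
\]
We prove (Theorems~\ref{thm:lower} and~\ref{thm:upper}) that for $n_0,n\ge2$
\begin{equation}\label{eq:main}
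c\,(n_0+n)^{-\kappa}\le\disc(n_0,n,\mathcal F)\le C\,(\log(n_0+n))^C\big(n_0^{-\kappa_0}+n^{-1/2}\big).
\end{equation}
The lower bound also holds without burn-in and for each fixed initial state. For $n_0=n$, and up to logarithmic factors, this has the following consequences.
\begin{itemize}
\item On $\mathcal R_{\alpha,d}$ a universal driver sequence with the Monte Carlo rate exists if and only if $d\le4$. For $d\ge4$ the optimal rate is $n^{-2/d}$.
\item On $\mathcal C^r_{\alpha,d}$ such a sequence exists if and only if $r\ge d-1$. For $r\le d-1$ the optimal rate is $n^{-r/(d+r-1)}$.
\end{itemize}
Without burn-in our bounds do not match. For example, on $\mathcal R_{\alpha,d}$ with $d\ge4$ the optimal rate then lies between $n^{-2/d}$ and $n^{-2/(d+2)}$, up to logarithms (Corollary~\ref{cor:main}).

The lower bound for $\mathcal R_{\alpha,d}$ is the classical argument with bump functions \cite{Ba}. It applies to every deterministic algorithm which evaluates $\rho$ at $n$ points, and the order $n^{-2/d}$ is known from the integration of convex functions \cite{KNP}. The main point is that the Metropolis algorithm attains this order for $d\ge4$. The algorithm sees only one bit per step, has no memory other than its current state, and must use proposals and acceptance thresholds that are fixed in advance. These restrictions do matter in general. On $\mathcal C^r_{\alpha,d}$ unrestricted algorithms attain $n^{-r/d}$ by interpolation, and \eqref{eq:main} shows that for $r\ge2$ no driver sequence does. For convex $V$ we get around the fixed thresholds by letting the chain search for the places where a given threshold is informative.

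Several ideas are borrowed. That piecewise affine maps can compute with the digits of a real number is known from \cite{Mo,KCG}. Walls and common inputs are used to synchronize and to steer particles in robotics \cite{ErMa,BDF}. Lemma~\ref{lem:cand} adapts the symmetrization and contraction method for subspaces of $L_1$, see \cite{Ta}. The weights in Section~\ref{sec:upper} are computed by the extragradient method \cite{Ko,Ne}.

\subsection{Outline}

Section~\ref{sec:back} describes the update function, and Section~\ref{sec:lower} contains the lower bounds. In Section~\ref{sec:prog} we show that a driver sequence can make the chain execute a program. Section~\ref{sec:learn} gives a program which learns the density. In Section~\ref{sec:upper} this knowledge is turned into a sample of small discrepancy.

\section{Background on the update function}\label{sec:back}

We write $B(c,R)$ for a closed ball, $e_1,\dots,e_d$ for the unit vectors and $x^{(j)}=\ip x{e_j}$. The update function of \cite[Section~5.3]{DR} converts a driving point $(v_1,\dots,v_{d+1})\in[0,1]^{d+1}$ into
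\[
z=\gamma v_d^{1/d}\,\widetilde\psi(v_1,\dots,v_{d-1}),\qquad t=-\log v_{d+1},
\]
where $\widetilde\psi$ generates the uniform distribution on the sphere. We assume that $\widetilde\psi$ is onto, as it is for spherical coordinates. A driver sequence is then simply a list of \emph{steps} $(z,t)$ with $|z|\le\gamma$ and $t\in[0,\infty]$. A step maps
\[
x\mapsto\begin{cases}x+z&\text{if }x+z\in\B\text{ and }V(x+z)-V(x)\le t,\\ x&\text{otherwise.}\end{cases}
\]
Steps with $t=\infty$ are called \emph{free}. They do not depend on $V$. Steps with $z=0$ keep the state fixed.

It is convenient to use moving coordinates. Let $c_{i+1}=c_i-z_i$ and $y_i=x_i+c_i$. Then $y_i$ lies in the \emph{window} $B(c_i,1)$, whose position is determined by the driver sequence alone. An accepted step leaves $y$ unchanged, and a rejected step replaces $y$ by $y-z$. In particular, a free step moves the center of the window from $c$ to $c+w$, where $w=-z$, and maps
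\begin{equation}\label{eq:free}
y\mapsto\begin{cases}y&\text{if }y\in B(c+w,1),\\ y+w&\text{otherwise.}\end{cases}
\end{equation}
We use two facts without further comment. First, the window can be moved to any other position which contains all possible values of $y$, in $O(1)$ free steps and without changing $y$. This follows from \eqref{eq:free} and convexity. Second, adding a fixed vector to $y$ and $c$ is a change of origin and needs no step.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\mathcal F$ be one of the two classes. There is $c>0$ such that for all $n_0\ge0$ and $n\ge1$, every driver sequence and every $x_1\in\B$, some $\rho\in\mathcal F$ satisfies
\[
D^*_{\mathscr B,\pi_\rho}(S_{[n_0,n]})\ge c\,(n_0+n)^{-\kappa}.
\]
\end{theorem}

\begin{proof}
Put $N=n_0+n$, and put $r=2$ if $\mathcal F=\mathcal R_{\alpha,d}$. For small $h$ the test set $A=\{x\in\B:x^{(1)}<0\}$ contains at least $c_1h^{-d}$ disjoint cubes of side $h$. Given at most $c_1h^{-d}/2$ points, place a scaled copy of a fixed smooth nonnegative bump inside each cube which contains none of them. This gives a function $W\ge0$, supported in $A$ and vanishing at the given points, with
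\[
\|D^jW\|\le\tfrac12\min\{1,\alpha\}\,h^{r-j}\quad(0\le j\le r),\qquad\int W\ge c_2h^r.
\]
If $V$ is $\alpha$-Lipschitz, then passing from $V$ to $V+W$ reduces the probability of $A$ by at least $c_3h^r$. So if both give the same trajectory, one of them has discrepancy at least $c_3h^r/2$.

For $\mathcal R_{\alpha,d}$ take $V(x)=\alpha|x|^2/4$. Let $W$ vanish at all states and proposals of the trajectory for $V$. This is possible with $h$ of order $N^{-1/d}$. Then $V+W$ is convex and $\alpha$-Lipschitz, and it has the same trajectory as $V$.

For $\mathcal C^r_{\alpha,d}$ take $V(x)=\ip ax$ with $|a|\le\alpha/2$. Call a step $(z,t)$ with $z\ne0$ \emph{critical} if $|\ip az-t|\le h^{r-1}|z|$. For uniformly distributed $a$ each step is critical with probability $O(h^{r-1})$. Hence we can fix $a$ with only $O(Nh^{r-1})$ critical steps. Let $W$ vanish at the states and proposals of these steps in the trajectory for $V$. This is possible when $Nh^{r-1}$ is a small multiple of $h^{-d}$, that is, for $h$ of order $N^{-1/(d+r-1)}$. The critical steps are not affected by $W$. The other steps are not affected either, because $|W(x+z)-W(x)|\le h^{r-1}|z|$. By induction the two trajectories coincide.
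\end{proof}

\section{Programming the chain}\label{sec:prog}

\subsection{Useful tools: rejections at the boundary}

The lemmas of this subsection use only free steps. Put $\gamma_0=\gamma/10$.

\begin{lemma}[Conditional shift]\label{lem:shift}
Let $|e|=1$, $|\theta|\le\gamma_0$ and $|w|\le\gamma_0$. There is a sequence of $O(1)$ free steps which maps $y$ to $y+w1_{\ip ye>\theta}$ for every $y\in B(0,\gamma_0)$ with
\[
|y-\ip ye e|^2<|\ip ye-\theta|.
\]
\end{lemma}

\begin{proof}
Let $g=\gamma/2$. Center the window at $(\theta-1+g)e$, where it contains $B(0,\gamma_0)$, and take one step to the center $(\theta-1)e$. With $s=\ip ye-\theta$, the point $y$ lies outside the new window if and only if $|y-\ip ye e|^2+s^2+2s>0$. By assumption this means $s>0$, and in that case $y$ is shifted by $-ge$.

Now center the window at $(1-3g/2)e$, where it contains $B(0,\gamma_0)$ and $B(-ge,\gamma_0)$. Move it by $ge+w$ in one step. Since $2\gamma_0<g/2$, it still contains the first of these balls and misses the second.
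\end{proof}

\begin{lemma}[Synchronization]\label{lem:sync}
For $0<\zeta\le1/2$ there is a sequence of $O(\log(1/\zeta))$ free steps after which, for a suitable origin, $|y|\le\zeta$ for every initial state.
\end{lemma}

\begin{proof}
Let $\theta=\min\{\gamma,1/(12d)\}$. For $j=1,\dots,d$ repeat the free step $z=\theta e_j$ exactly $\lceil1/\theta\rceil$ times. It is accepted whenever $x^{(j)}\le-\theta/2$. So afterwards $x^{(j)}>-\theta/2$ for all $j$, and $\sum_jx^{(j)}\ge|x|-d\theta$. With $c=(1/d,\dots,1/d)$ and $d\ge2$ we get
\[
|x-c|^2\le|x|^2-\frac2d|x|+\frac1d+2\theta\le1-\frac1{2d}.
\]
Thus we may assume that $|y|\le R$ with $R\le1-3\theta$. It suffices to replace $R$ by $(1-\theta/4)R$ in $O(1)$ steps.

For a unit vector $e$, center the window at $-(1-R)e$ and take one step to the center $-be$, where $b=1-R+\theta R$. If $y$ is shifted, then
\[
2b\ip ye>1-b^2-R^2\ge2R(1-R-\theta)\ge Rb.
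\]
Hence $\ip ye>R/2$, and the new position satisfies $|y-\theta Re|^2\le(1-\theta/2)R^2$. Do this for all $e$ in a finite set so dense that every $y$ has $\ip ye\ge(1-\theta/2)|y|$ for one of them. A point which is never shifted satisfies $b+(1-\theta/2)|y|\le1$, and therefore $|y|\le(1-\theta/2)R$.
\end{proof}

The next lemma sends the chain to one of several distant points, according to a tiny displacement of $y$. Let $k\in\mathbb N$ and $\delta>0$ be constants, and let $\omega>0$ be sufficiently small. A nonempty set $P\subset B(0,1-\omega)$ of at most $k$ points is \emph{admissible} if the norms of its points differ pairwise by at least $\delta$, and $|p^{(1)}|\ge\omega$ for all $p\in P$.

\begin{lemma}[Dispatch]\label{lem:disp}
Let $P$ be admissible and $0<\sigma\le\omega^2$. There are a numbering $p_1,\dots,p_{|P|}$ of $P$ and two sequences of $O(1)$ free steps with the following property. Suppose that
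\[
y=(j+\xi)\sigma e_1+\zeta,\qquad j\in\{1,\dots,|P|\},\quad|\xi|\le1/4,\quad|\zeta|\le\omega\sigma/10.
\]
Then the first sequence brings the chain to the state $p_j+y$, and the second restores $y$.
\end{lemma}

\begin{proof}
We follow all possible values of $y$ at once and call them particles, with \emph{label} $j$. The particles not yet delivered form a group at the positions $s+y$, for a common reference point $s$. The delivered particles lie in a ball $B(0,R)$. Let $\lambda=\min\{\delta/2,\gamma\}$.

\emph{Moving the group.} Suppose that $|\nu|=1$, $0<|w|\le\gamma$ and
\begin{equation}\label{eq:drag}
\ip\nu w\le-|w|^2,\qquad|s-\nu|+|w|/2\le1-R.
\end{equation}
Consider the step from the center $s-\nu-w/2$ to the center $s-\nu+w/2$. Both windows contain $B(0,R)$. Moreover $|\nu+w/2|^2\le1-\frac34|w|^2$ and $|\nu-w/2|^2\ge1+\frac54|w|^2$. So $B(s,|w|^2/4)$ lies inside the first window and outside the second. If $|w|$ is bounded below by a constant, the step therefore moves the group by $w$ and fixes the delivered particles.

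Now let $R+\lambda/2\le|s|\le1$ and $\theta=\lambda/6$, and let $\tau$ be a unit vector orthogonal to $s$. For any $|w|\le\theta^2/8$ put
\[
\nu_\pm=\sqrt{1-\theta^2}\,\frac s{|s|}\mp\theta\tau,\qquad w_\pm=\pm\frac\theta4\tau+\frac w2.
\]
Then $\theta/8\le|w_\pm|\le5\theta/16$, $\ip{\nu_\pm}{w_\pm}\le-3\theta^2/16$ and $|s-\nu_\pm|\le1-|s|+2\theta$. Thus \eqref{eq:drag} holds for $(s,\nu_+,w_+)$ and then for $(s+w_+,\nu_-,w_-)$, and these two steps move the group by $w$. The shell $\{R+\lambda/2\le|s|\le1\}$ is connected because $d\ge2$. Hence the group can be moved between any two of its points in $O(1)$ steps.

\emph{Delivering.} Treat the points $q\in P$ in order of increasing norm. If $q$ is not the last one, bring the group to $s=q+\lambda\nu$, where $\nu=q/|q|$. For the first point this is a change of origin.

If $q^{(1)}>0$, give $q$ the largest unused label $j$ and put $s^*=s+(j-\frac12)\sigma e_1$. Otherwise give it the smallest unused label $j$ and put $s^*=s+(j+\frac12)\sigma e_1$. Take the step from the center $s^*-\nu+\lambda\nu$ to the center $s^*-\nu$. The first window contains the group, and both contain $B(0,|q|)$.

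A particle $s^*+u$ of the group is shifted if and only if $2\ip u\nu+|u|^2>0$. Here $|\ip u\nu|\ge\omega\sigma/8$ and $|u|^2=O(\omega^2\sigma)$. So exactly the particles with label $j$ are shifted, and they arrive at $q+y$. Continue with $R=|q|+\lambda/2$.

The last point receives the remaining label, and the group itself is moved there. Finally center the window at $0$, so that the position of a particle is the state of the chain.

\emph{Collecting.} Treat the points other than the last in order of decreasing norm. With $R=|q|+\lambda/2$, move the group to $q+\lambda\nu$ and apply \eqref{eq:drag} with $w=-\lambda\nu$. This unites the group with the particles at $q+y$. A final change of origin restores $y$.
\end{proof}

\subsection{Programs}

From now on $\eps=2^{-\ell}$ is small, $\ell$ is even, and $\omega=\eps^5$. The notation $\Ot$ hides powers of $\ell$. Let $M=\eps^{-C_0}$ for a sufficiently large constant $C_0$.

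\begin{definition}[Program]
A program is a fixed list of instructions which produce bits. It has a \emph{pointer} $a\in\omega\Z$ with $|a|\le\gamma_0/16$, initially $0$, and a direction $e\in\{e_1,\dots,e_d\}$, which may be changed when $a=0$. The instructions are as follows. All their parameters are fixed in advance.
\begin{enumerate}
\item A \emph{comparison} $(p,q,t)$, where $t\in\R$, tells whether $V(q+ae)-V(p+ae)>t$. The answer may be wrong if the two sides differ by at most $\omega$. We require $p+ae,\,q+ae\in B(0,1-\omega)$, $\omega\le|q-p|\le\gamma_0/4$ and $|a|\le|q-p|/4$.
\item A \emph{pointer test} tells whether $a>\theta$, for some $\theta\in\omega(\Z+\frac12)$.
\item A \emph{gate} produces the binary digits of a number $A\ge0$. Here $A$ is an affine function of the earlier bits, with integer coefficients whose absolute values sum to at most $M$.
\item An \emph{output} has an admissible set $P$, a holding time $T$, and a function $A$ as in a gate, with values in $\{1,\dots,|P|\}$. It keeps the chain for $T$ steps at one state at distance less than $\omega$ from $p_A$.
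\end{enumerate}
After a comparison or a pointer test, a fixed multiple of the answer may be added to $a$. A fixed number may be added at any time. Gates and outputs require $a=0$, and the outputs come last.
\end{definition}

\begin{proposition}\label{prop:prog}
For every program with $N$ instructions there is a driver sequence which executes it for all $\alpha$-Lipschitz $V$ and all initial states. The first output begins after $O(N\ell)$ steps. Each output takes $O(1)$ steps in addition to its holding time.
\end{proposition}

\begin{proof}
Number the gates and outputs by $g=1,2,\dots$, and put $\sigma_g=\omega^2(8M)^{-g}$. By Lemma~\ref{lem:sync}, after $O(N\ell)$ steps we have $y=\zeta$ for an unknown vector with $|\zeta|\le\omega\sigma_N/10$. We maintain
\begin{equation}\label{eq:inv}
y=ae+\sum_{g\text{ not yet executed}}A_g\sigma_ge_1+\zeta,
\end{equation}
where the bits not yet produced are set to $0$ in $A_g$. Then $|y-ae|\le\omega^2$. Constant terms are added by a change of origin. When a new bit equals $1$, a fixed vector must be added to $y$. We call it the \emph{increment} of the bit.

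For a comparison with $t\ge0$, center the window at $-p$ and take the step $(z,t)$ with $z=q-p$. The chain is at $p+y$, so a rejection means the answer $1$, with an error of at most $2\alpha\omega^2\le\omega$ in the threshold. The new position is $y$ or $y-z$, and $|y|\le|z|/3$. Lemma~\ref{lem:shift}, with direction $-z/|z|$ and $\theta=|z|/2$, distinguishes the two cases. We use it to add $z$ plus the increment after a rejection. If $t<0$, take the step $(p-q,-t)$ from $q+y$ instead. A rejection then means the answer $0$, so we add the increment in both cases and subtract it after a rejection.

A pointer test is a direct application of Lemma~\ref{lem:shift}.

When gate $g$ is reached, \eqref{eq:inv} reads $y=(A_g+\xi)\sigma_ge_1+\zeta$ with $|\xi|\le1/7$. For $i=\lfloor\log_2M\rfloor,\dots,0$ apply Lemma~\ref{lem:shift} with direction $e_1$ and $\theta=(2^i-\frac12)\sigma_g$. As the shift, take the increment of the $i$th digit minus $2^i\sigma_ge_1$. This produces the digits of $A_g$ and removes $A_g$ from \eqref{eq:inv}, in $O(\ell)$ steps.

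For an output apply Lemma~\ref{lem:disp}, with $T$ steps $z=0$ between its two sequences. Then remove $A_g\le k$ in the same way, in $O(1)$ steps.
\end{proof}

The negation of a bit $b$ is $1-b$, and the conjunction of $b$ and $b'$ is the second digit of $b+b'$. Hence a program can evaluate any Boolean circuit, with a number of gates proportional to its size. Arithmetic operations and exponentials with $O(\ell)$ digits cost $\Ot(1)$ gates. Sorting polynomially many such numbers costs $\Ot(1)$ gates per number, by a sorting network \cite{Bat}.

A program can also \emph{measure} $V(q)-V(p)$ for fixed $p,q\in B(0,1-\omega)$. Accuracy $O(\eta)$, where $\eta\ge\omega$, costs
\begin{equation}\label{eq:meas}
\Ot(1+|q-p|/\eta)
\end{equation}
instructions. Indeed, if $|q-p|\ge\omega$, cut the segment into $O(1)$ pieces short enough for comparisons. On each piece try all multiples of $\eta$ in the range allowed by the Lipschitz condition, and count the positive answers.

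\section{Learning the density}\label{sec:learn}

We normalize $V(0)=0$, so that $|V|\le\alpha$.

\begin{proposition}\label{prop:learn}
There is a program with $\Ot(\eps^{-1/\kappa_0})$ instructions which, for every $\rho\in\mathcal F$, computes a function $\widehat\rho$ with $\int_{\B}|\widehat\rho-\rho|=\Ot(\eps)$. The function is given by $O(\ell)$-digit coefficients with respect to a fixed family of $O(\eps^{-1/\kappa_0})$ uniformly bounded functions.
\end{proposition}

\subsection{Smooth densities}

\begin{proof}[Proof of Proposition~\ref{prop:learn} for $\mathcal C^r_{\alpha,d}$]
Let $h=\eps^{1/r}$. A nonzero point of $h\Z^d\cap B(0,1-h)$ lies in $s\Z^d\setminus2s\Z^d$ for exactly one $s=2^ih$. Its parent is obtained by rounding its coordinates towards zero to multiples of $2s$. Measure the difference of $V$ between each point and its parent to accuracy $O(\eps)$. By \eqref{eq:meas} this costs
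\[
\sum_s\Ot(s^{-d}\cdot s/\eps)=\Ot(h^{1-d}/\eps)=\Ot(\eps^{-1/\kappa}).
\]
Summing along the ancestors gives $V$, and hence $\rho$, at all these points with error $O(\eps\ell)$.

For each grid cell which meets $\B$, choose a cubic block of $r^d$ of these points at distance $O(h)$. On the cell let $\widehat\rho$ be the tensor product interpolation polynomial of the computed values. The interpolation is uniformly bounded and exact for polynomials of degree less than $r$. By Taylor's theorem the error is $O(h^r+\eps\ell)$.
\end{proof}

\subsection{Log-concave densities}

The method above spends many thresholds on one value. For convex $V$ we move the two points of a comparison until the threshold fits. One point slides along a reference segment on which $V$ is already known, and a difference of slopes ensures that a fit is found.

Let $I_H$ denote multilinear interpolation on the grid of mesh $H$ in a cube of side $s$. Suppose that $F$ is Lipschitz and that its derivative along every axis-parallel line has total variation at most $\eta$. Then
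\begin{equation}\label{eq:interp}
\int|I_HF-F|\le d\,\eta H^2s^{d-1}.
\end{equation}
In one dimension this holds because the error on a grid interval is at most $H$ times the variation on that interval. In general, write $I_H-\mathrm{Id}=\sum_iI^{(1)}\cdots I^{(i-1)}(I^{(i)}-\mathrm{Id})$, where the interpolation $I^{(i)}$ in the $i$th variable is positive and preserves constants.

Put $h=\sqrt\eps$ and $L=6d$, and fix a power of two $s_0\le\gamma_0/(8L)$. A dyadic cube $c+s[0,1]^d$ is called \emph{interior} if $h\le s\le s_0$ and $c+s[-2L,2L]^d\subset\B$.

\begin{lemma}\label{lem:cube}
Let $e^{-V}\in\mathcal R_{\alpha,d}$ and let $c+s[0,1]^d$ be interior. Put
\[
W(x)=\frac{V(c+sx)-V(c)}{\alpha s},\qquad\beta=\eps/s^2.
\]
A program with $\Ot(\beta^{-1/\kappa_0})$ instructions, independent of $V$, computes values $\widehat W$ on $\sqrt\beta\,\Z^d\cap[0,1]^d$ such that $\int_{[0,1]^d}I_{\sqrt\beta}|\widehat W-W|=O(\beta)$.
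\end{lemma}

\begin{proof}
We work in the rescaled coordinates. The function $W$ is convex and $1$-Lipschitz, we have $\eps\le\beta\le1$, and comparisons have tolerance at most $\eps^4$. The pointer will be a multiple of $\sigma=\eps^2$ in $[-3,3]$. In a comparison that uses the pointer, the two points will be at a distance between $14$ and $2L$. So the requirements on comparisons are met.

\emph{Step 1: the coordinate axes.} Measure $W$ to accuracy $O(\beta)$ at the points $i\beta e_j$ with $i\in\Z$ and $|i\beta|\le L+5$. This costs $\Ot(\beta^{-2})$ and determines $W$ on these segments up to $O(\beta)$.

Let $\eta_j=W(Le_j)+W(-Le_j)$ and $\eta^*=\max_j\eta_j\le2L$. Let $\lambda$ be a linear function supporting $W$ at $0$. Then $0\le W-\lambda\le\eta^*$ at the points $\pm Le_j$, and hence on their convex hull, which contains $[-6,6]^d$. So along every axis-parallel line in $[-3,3]^d$ the derivative of $W$ has variation at most $\eta^*$.

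From the measurements, and with a large constant $C$, the program can either certify that $\eta^*\le C\beta$, or find an index $j$ and a power of four $\eta\in[4^4\beta,1]$ with
\begin{equation}\label{eq:eta}
\eta\le\eta_j,\qquad\eta^*\le C\eta.
\end{equation}
In the first case $\sum_jx^{(j)}W(e_j)$ approximates $W$ on $[0,1]^d$ within $O(\beta)$, and we are done. Since the instructions must be fixed in advance, the following steps are carried out for all $O(\ell)$ pairs $(j,\eta)$. A circuit then selects the result for the pair in \eqref{eq:eta}, and we analyze only that pair. Put $H=\sqrt{\beta/\eta}$, so that $\sqrt\beta\le H\le1/16$.

\emph{Step 2: scanning a line.} For each $x'\in H\Z^d\cap[0,1]^d$ with vanishing $j$th coordinate let
\[
f(a)=W(x'+ae_j),\qquad\phi(a)=W((a-L-2)e_j),\qquad g=f-\phi.
\]
A comparison tests whether $g(a)>t$. Let $\tau=\eta H/(8L)$, and let $t_1>t_2>\cdots$ be the multiples of $\tau$ in $[-3L,3L]$. Start with the pointer at $a=2$, and for each $t_i$ in turn perform this \emph{search}:
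\[
\text{for }\Delta=H/2,H/4,\dots,\sigma:\quad\text{if }g(a-\Delta)>t_i,\text{ replace $a$ by }a-\Delta.
\]
After each search add $H$ to the pointer if $a<-2$. At the end of the scan reset the pointer by $O(\ell)$ pointer tests.

If both answers occur in a search, we call its final pointer value $a$ a \emph{knot}. The last positive answer was then given at $a$, and the last negative one at $a-\sigma$. Since $g$ is $2$-Lipschitz, $|g(a)-t_i|\le3\sigma$. Thus $f(a)=g(a)+\phi(a)$ is known up to $O(\beta)$ at every knot.

We show that the knots are dense. Let $\vartheta=(W(Le_j)-W(-Le_j))/(2L)$. Choose $a^*\in[-2,2]$ with $f'\le\vartheta$ on $(-2,a^*)$ and $f'\ge\vartheta$ on $(a^*,2)$. By convexity, for $a\le2$,
\[
\phi'(a)\le-W(-Le_j)/L=\vartheta-\eta_j/(2L).
\]
Hence $g'\ge\eta/(2L)$ on $(a^*,2)$. Assume that $a^*+H<2$ and consider the thresholds $t_i\ge g(a^*+H)$. Put $a_i=2$ if $t_i\ge g(2)$, and otherwise let $a_i\in[a^*+H,2)$ solve $g(a_i)=t_i$. With $a_0=2$ we have $0\le a_{i-1}-a_i\le H/4$. The last $a_i$ is at most $a^*+5H/4$.

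We claim that search $i$ ends in $[a_i-\sigma,a_i+2\sigma]$. By induction it starts in $[a_{i-1}-\sigma,a_{i-1}+2\sigma]$, so all its test points lie in $[a^*,2]$. As $\eta\sigma/(2L)>\eps^4$, positive answers occur only at points $\ge a_i-\sigma$, and negative answers only at points $\le a_i+\sigma$. The first fact gives the lower bound. It also shows that some answer is negative, since otherwise the pointer would drop by $H-\sigma$. The second fact then gives the upper bound.

If $a_{i-1}<2$, then $a_{i-1}-a_i\ge\tau/2>3\sigma$. So the pointer moves, and search $i$ produces a knot. Consequently every interval of length $H$ in $[a^*+H,2]$ contains a knot.

We also perform the mirror image of this scan. It starts at $-2$, uses the reference $W((a+L+2)e_j)$, and gives the same conclusion on $[-2,a^*-H]$. Together, every interval of length $4H$ in $[-2,2]$ contains a knot.

\emph{Step 3: interpolation.} At each $a\in H\Z\cap[0,1]$ estimate $f(a)$ by linear interpolation between the nearest knots on both sides. The error is at most $O(\beta)$ plus $8H$ times the variation of $f'$ on $[a-4H,a+4H]$. Its mean over $a$ is $O(\beta+\eta^*H^2)=O(\beta)$. We thus have values on $H\Z^d\cap[0,1]^d$ with errors $E$ satisfying $\int I_H|E|=O(\beta)$. Let $\widehat W$ be their multilinear interpolant. By convexity $I_HW\ge W$ and $I_{\sqrt\beta}W\ge W$, and the grids are nested. Therefore, by \eqref{eq:interp},
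\[
\int I_{\sqrt\beta}|\widehat W-W|\le\int I_H|E|+\int(I_HW-W)=O(\beta+\eta^*H^2)=O(\beta).
\]

\emph{Cost.} There are $O(H^{1-d})$ lines with $O(1/(\eta H))$ searches on each. This gives $O(\eta^{d/2-1}\beta^{-d/2})=O(\beta^{-d/2})$ searches. Only two operations use addresses which depend on the data: looking up the reference values at the knots, and finding the nearest knots. Each is done by sorting the requests together with the table, passing through the sorted list, and sorting back. The total is $\Ot(\beta^{-2}+\beta^{-d/2})$ instructions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn} for $\mathcal R_{\alpha,d}$]
Take the maximal interior cubes. Those of side $s<s_0$ lie within distance $O(s)$ of the sphere, so there are $O(s^{1-d})$ of each side $s$. The rest of $\B$ is covered by $O(h^{1-d})$ grid cells of side $h$.

For each maximal cube measure $V$ at its corner $c$ to accuracy $O(\eps/s)$ and apply Lemma~\ref{lem:cube}. This gives estimates $\widehat V$ on the grid of mesh $h$, which we truncate to $[-\alpha,\alpha]$. On the cube put $\widehat\rho=I_h(e^{-\widehat V})$. The derivative of $\rho$ along a line has variation $O(1)$. By \eqref{eq:interp} and Lemma~\ref{lem:cube}, the $L_1$-error on the cube is
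\[
O(h^2s^{d-1})+O\big(s^d(\eps/s+s\beta)\big)=O(\eps s^{d-1}).
\]
For each remaining cell measure $V$ to accuracy $O(h)$ at a point of $B(0,1-h)$ at distance $O(h)$, and let $\widehat\rho$ be the corresponding constant. The error there is $O(h^{d+1})=O(\eps h^{d-1})$. Summing over all cubes and cells gives the error $O(\eps\ell)$.

Since $1/\kappa_0=\max\{2,d/2\}$, the number of instructions is
\[
\sum_{s=h,2h,\dots,s_0}\Ot\Big(s^{1-d}\big(s/\eps+(s^2/\eps)^{1/\kappa_0}\big)\Big)=\Ot(\eps^{-1/\kappa_0}).\qedhere
\]
\end{proof}

\section{Discrepancy bounds}\label{sec:upper}

\subsection{Candidate points}

Let $\mathcal D$ be the set of half-open dyadic boxes in $[-1,1)^d$ of relative volume at least $\eps$. Each point lies in at most $\Gamma=(\ell+1)^d$ of them, and $|\mathcal D|\le\Gamma/\eps$. Let $\mu$ be the uniform distribution on $\B$ and $\Lambda=e^{2\alpha}$. Then $\Lambda^{-1}\le d\pi_\rho/d\mu\le\Lambda$.

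\begin{lemma}\label{lem:dyadic}
If a probability measure $\widehat\pi$ on the open unit ball satisfies $|\widehat\pi(R)-\pi_\rho(R)|\le\eta$ for all $R\in\mathcal D$, then $|\widehat\pi(A)-\pi_\rho(A)|=O(\Gamma(\eta+\eps))$ for all $A\in\mathscr B$.
\end{lemma}

\begin{proof}
Round the corner of $A$ down to the grid $2\eps\Z^d$. The rounded box is a disjoint union of at most $\Gamma$ dyadic boxes. Each of them belongs to $\mathcal D$ or is contained in a member of $\mathcal D$ of relative volume $\eps$. The remainder is covered by $d$ such members. On a member of relative volume $\eps$ both measures are at most $\eta+O(\eps)$.
\end{proof}

The outputs of a program can only choose among points fixed in advance. We show that $\Ot(1/\eps)$ candidates suffice for all targets.

\begin{lemma}\label{lem:cand}
There are constants $k,\delta$ and admissible sets $P_1,\dots,P_m$, with $m=O(\Gamma\ell/\eps)$, such that for every $\rho\in\mathcal F$ there are probability measures $w_i$ on $P_i$ with
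\[
\Big|\frac1m\sum_{i=1}^mw_i(R)-\pi_\rho(R)\Big|\le\eps\qquad\text{for all }R\in\mathcal D.
\]
Moreover, all coordinates of their points have distance at least $\omega$ from $2\eps\Z$.
\end{lemma}

\begin{proof}
Draw $p_1,\dots,p_k$ independently from $\mu$. Let $P=\{p_1,\dots,p_k\}$ if the norms differ pairwise by at least $\delta$, and $P=\{p_1\}$ otherwise. Put $k'=\lceil4\Lambda\rceil$ and $q=1/(4k')$. Choose $k\ge k'$ with $(1-q)^{k-1}\le1/(4\Lambda)$. Then choose $\delta$ so that, given any one of the points, the separation fails with probability at most $1/(4\Lambda)$.

Let $F$ be bounded with $\mu(F>0)\le q\le\mu(F\ge0)$, and write $F_\pm$ for its positive and negative parts. Considering the first $j\le k'$ with $F(p_j)>0$, we get
\[
\E(\max_PF)_+\ge k'\big(1-\tfrac14-k'q\big)\mu(F_+)\ge2\Lambda\mu(F_+).
\]
Further, $(\max_PF)_-\le F_-(p_1)$. It vanishes unless the separation fails or $F(p_j)<0$ for all $j\ge2$. So $\E(\max_PF)_-\le\mu(F_-)/(2\Lambda)$. As $\pi_\rho(F)\le\Lambda\mu(F_+)-\mu(F_-)/\Lambda$, we obtain
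\begin{equation}\label{eq:margin}
\E\max_PF-\pi_\rho(F)\ge\frac{\mu(|F|)}{2\Lambda}.
\end{equation}

Let $v(x)=(1_R(x))_{R\in\mathcal D}$ and $f_c=\ip cv$ for $c\in\R^{\mathcal D}$. Put $\|c\|_*=\mu(|f_c|)+\eps\|c\|_1$. For independent copies $P_1,\dots,P_m$ of $P$ consider
\[
Z=\sup_{\|c\|_*\le1}\Big(\E\max_Pf_c-\frac1m\sum_i\max_{P_i}f_c\Big)\ge0.
\]
We use the contraction inequality of \cite{Ma}. It states that for $1$-Lipschitz functions $\phi_i\colon\R^k\to\R$, a bounded set $T\subset(\R^k)^m$ and independent random signs,
\[
\E\sup_{t\in T}\sum_i\xi_i\phi_i(t_i)\le\sqrt2\,\E\sup_{t\in T}\sum_{i,j}\xi_{ij}t_{ij}.
\]
Together with symmetrization it gives
\[
\E Z\le\frac{2\sqrt2k}m\,\E\sup_{\|c\|_*\le1}\ip cS,\qquad S=\sum_{i=1}^m\xi_iv(X_i),
\]
where the $X_i$ are independent with distribution $\mu$.

Let $\Sigma=\int vv^\top d\mu$ and $Y=(\Sigma+\eps I)^{-1}S$. Let $\mathcal U$ consist of the values of $v$ and the coordinate unit vectors. For $\|c\|_*\le1$,
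\[
\ip cS=\int f_c\ip vY\,d\mu+\eps\ip cY\le\max_{u\in\mathcal U}|\ip uY|.
\]
Here $\log|\mathcal U|=O(\ell)$ and $|u|^2\le\Gamma$. Each $\ip uY$ is a sum of $m$ independent centered terms, whose absolute values and variances are at most $\Gamma/\eps$. Bernstein's inequality bounds the expected maximum by $O(\sqrt{m\Gamma\ell/\eps}+\Gamma\ell/\eps)$.

If $m$ is a large constant times $\Gamma\ell/\eps$, then $\E Z\le1/(4\Lambda)$, so $Z\le1/(2\Lambda)$ with probability at least $1/2$. The conditions involving $\omega$ fail with probability $O(m\omega/\eps)=o(1)$. Fix sets for which all these requirements hold.

Let $\|c\|_1\le1$. Subtract a quantile from $f_c$ to obtain a function $F$ as in \eqref{eq:margin}. The whole cube belongs to $\mathcal D$, so $F=f_{c'}$ with $\|c'\|_1\le2$. Hence
\[
\pi_\rho(f_c)-\frac1m\sum_i\max_{P_i}f_c\le-\frac{\mu(|F|)}{2\Lambda}+\frac{\mu(|F|)+2\eps}{2\Lambda}\le\eps.
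\]
By the minimax theorem there is one choice of $w_1,\dots,w_m$ with $\pi_\rho(f_c)-\frac1m\sum_iw_i(f_c)\le\eps$ for all $\|c\|_1\le1$. This is the assertion.
\end{proof}

\subsection{A universal driver sequence}

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and let $\mathcal F$ be one of the two classes. There is $C<\infty$ such that for all $n_0,n\ge2$ there is a driver sequence with
\[
D^*_{\mathscr B,\pi_\rho}(S_{[n_0,n]})\le C(\log(n_0+n))^C\big(n_0^{-\kappa_0}+n^{-1/2}\big)
\]
for all $\rho\in\mathcal F$ and all $x_1\in\B$.
\end{theorem}

\begin{proof}
We describe a program for a given $\eps$.

\emph{Box probabilities.} First run the program of Proposition~\ref{prop:learn}. Each integral $\int_{R\cap\B}\widehat\rho$ is a fixed linear combination of the bits obtained. After rounding its coefficients to $O(\ell)$ digits, scaling and adding a constant, it is computed by a single gate. Dividing by the total integral gives numbers $b_R=\pi_\rho(R)+\Ot(\eps)$ for all $R\in\mathcal D$.

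\emph{Weights.} Encode measures $w_i$ on the sets of Lemma~\ref{lem:cand} by the vector $\xi=(w_i(p)/\sqrt m)_{i,p}$. It ranges over a product $\mathcal W$ of scaled simplices, and $|\xi|\le1$. We have $(\frac1m\sum_iw_i(R))_R=\mathsf M\xi$ for a fixed matrix $\mathsf M$ with $\Ot(1/\eps)$ nonzero entries and norm at most $K=k\Gamma$.

Let $\Pi$ be the Euclidean projection onto $\mathcal K=\mathcal W\times\{\|c\|_1\le1\}$, and put $\Phi(\xi,c)=(\mathsf M^\top c,\,b-\mathsf M\xi)$. Starting in $\mathcal K$, perform $1/\eps$ extragradient iterations
\[
\bar u=\Pi(u-\Phi(u)/K),\qquad u^+=\Pi(u-\Phi(\bar u)/K).
\]
The map $\Phi$ is $K$-Lipschitz. So the two projection inequalities give, as in \cite{Ne},
\[
\ip{\Phi(\bar u)}{\bar u-u'}\le\tfrac K2\big(|u-u'|^2-|u^+-u'|^2\big)\qquad(u'\in\mathcal K).
\]
This holds also for $u\notin\mathcal K$. Computing $\bar u$ and $u^+$ only to accuracy $\eps^2$ adds $O(K\eps^2)$ to the right side.

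For $\bar u=(\bar\xi,\bar c)$ and $u'=(\xi',c')$ the left side equals $\ip{c'}{\mathsf M\bar\xi-b}-\ip{\bar c}{\mathsf M\xi'-b}$. Take $\xi'$ from Lemma~\ref{lem:cand} and sum over the iterations. The average $\xi_{\rm av}$ of the vectors $\bar\xi$ then satisfies
\[
\|\mathsf M\xi_{\rm av}-b\|_\infty\le\|\mathsf M\xi'-b\|_\infty+O(K\eps)=\Ot(\eps).
\]
Projections onto simplices and onto the $\ell_1$-ball reduce to sorting and partial sums. Hence an iteration costs $\Ot(1/\eps)$ gates, and all iterations together cost $\Ot(\eps^{-2})$.

Let $N_*=k(2^\ell-1)$. Round the weights to the form $w_i(p)=n_i(p)/N_*$, with nonnegative integers satisfying $\sum_pn_i(p)=N_*$. This changes them by $O(\eps)$.

\emph{Outputs.} For each $i$ take $k$ pieces of each of the sizes $2^{\ell-1},\dots,2,1$, in this order. Assign each piece to a point $p\in P_i$ for which the unfilled part of $n_i(p)$ is largest. Before a piece of size $2^j$ is assigned, the unfilled parts sum to more than $k(2^j-1)$. So the piece fits, and in the end every $n_i(p)$ is filled exactly. These assignments cost $\Ot(1/\eps)$ gates.

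For each piece of size $2^j$ perform an output with the set $P_i$, the assigned point and the holding time $\lfloor2^jn'/(mN_*)\rfloor$. Here $n'=n-C_1m\ell$, with $C_1$ so large that all outputs fit into $n$ steps. Any remaining steps have $z=0$.

By Proposition~\ref{prop:prog}, the outputs can begin after a burn-in of $n_\eps=\Ot(\eps^{-1/\kappa_0})$ steps, or after any longer one. Let $\widehat\pi$ give the mass $2^j/(mN_*)$ to the holding state of each piece of size $2^j$. A holding state lies in the same boxes of $\mathcal D$ as its candidate point, so Lemma~\ref{lem:dyadic} applies to $\widehat\pi$ with $\eta=\Ot(\eps)$. The empirical distribution of $S_{[n_0,n]}$ differs from $\widehat\pi$ by $O(m\ell/n)$ in total variation. Thus, for $n_0\ge n_\eps$,
\begin{equation}\label{eq:final}
D^*_{\mathscr B,\pi_\rho}(S_{[n_0,n]})=\Ot\Big(\eps+\frac1{n\eps}\Big).
\end{equation}
If $n'\le0$ this bound is trivial. Finally, choose the smallest permitted $\eps$ with $n_\eps\le n_0$ and $\eps\ge n^{-1/2}$. If there is none, the theorem holds for large $C$.
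\end{proof}

\begin{corollary}\label{cor:main}
Let $d\ge2$ and $n\ge2$. Then
\begin{align*}
c\,n^{-\kappa}&\le\disc(n,n,\mathcal F)\le C(\log n)^C\,n^{-\kappa_0},\\
c\,n^{-\kappa}&\le\disc(0,n,\mathcal F)\le C(\log n)^C\,n^{-\kappa_0/(1+\kappa_0)}.
\end{align*}
In particular, $\disc(n,n,\mathcal F)\le n^{-1/2+o(1)}$ holds for $\mathcal R_{\alpha,d}$ if and only if $d\le4$, and for $\mathcal C^r_{\alpha,d}$ if and only if $r\ge d-1$.
\end{corollary}

\begin{proof}
Only the second upper bound remains to be shown. Choose the smallest permitted $\eps$ with $n_\eps\le\eps n$, and apply \eqref{eq:final} with burn-in $n_\eps$ and $n-n_\eps$ further states. Including the burn-in in the sample changes the discrepancy by at most $\eps$.
\end{proof}

\section{Concluding remarks}

The driver sequences of Theorem~\ref{thm:upper} depend on $n_0,n,d,\alpha,\gamma$ and the class, but not on the target or the initial state. They are not meant for practical use, since the register \eqref{eq:inv} needs up to order $n_0$ binary digits. They show that, once a burn-in is allowed and $\kappa\le1/2$, the exponent in Theorem~\ref{thm:lower} cannot be improved. It would be interesting to know the optimal rate for driving points with $O(\log n)$ digits.

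Three cases remain open. First, reading a digit can bring the chain very close to the sphere, which is one reason why we place the computation in the burn-in. Without burn-in, Theorem~\ref{thm:lower} rules out the Monte Carlo rate on $\mathcal R_{\alpha,d}$ for $d\ge5$, but we do not know whether it is attainable for $d\le4$. Second, for $\kappa>1/2$ we reach the Monte Carlo rate up to logarithms but have not determined the optimal exponent. Third, Lemma~\ref{lem:disp} uses that a spherical shell is connected, so our upper bounds do not cover $d=1$.

\end{document}
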